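# Dimension-free minimax estimation in manifold inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known estimators of a $d$-dimensional submanifold $M\subseteq\mathbb R^D$ of reach $\tau$ need a sample that is dense in $M$, and therefore of size exponential in $d$. We show that this cost can be avoided. Let $K$ be the volume of $M$ divided by that of a $d$-sphere of radius $\tau$. Then $d\,(eK)^{C/\varepsilon^2}$ uniform observations determine $M$ within Hausdorff distance $\varepsilon\tau$, where $C$ is an absolute constant. The linear factor $d$, a power of $K$ and the exponent $1/\varepsilon^2$ are all necessary. Uniformly over the dimensions $d\le\sqrt n$, the minimax rate is $\tau\sqrt{\ln K/\ln n}$, and we attain it with an estimator that knows neither the dimension, nor the reach, nor bounds on the density. The estimator keeps the points whose distances to the sample are distributed like those of one observation. Its analysis rests on a comparison theorem which extrapolates the volumes of balls from the large radii seen by the sample to the small radii that it never sees.

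## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be drawn independently from a law $\mu$ whose support is an unknown submanifold $M$ of $\mathbb R^D$. We wish to recover $M$ in the Hausdorff distance $d_H$. For a set $\mathcal Q$ of laws, the uniform risk of an estimator $\hat M$ and the minimax risk are
$$
R_n(\hat M,\mathcal Q):=\sup_{\mu\in\mathcal Q}\mathbb E[d_H(\hat M,M)],\qquad \mathcal R_n(\mathcal Q):=\inf_{\hat M}R_n(\hat M,\mathcal Q).
$$
We work in the standard model $\mathcal Q=\mathcal Q^d_{\tau_{\min},f_{\min},f_{\max}}$ of Genovese et al. [GPVW12], with $2\le d<D$. Here $M$ is a compact connected $\mathcal C^2$ submanifold of dimension $d$ without boundary, its reach $\tau(M)$ is at least $\tau_{\min}$, and the density of $\mu$ on $M$ lies between $f_{\min}$ and $f_{\max}$. Let $\omega_d$ be the volume of the unit $d$-sphere. Apart from the dimensions and the unit of length, the model is described by
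$$
K:=\frac1{\omega_d f_{\min}\tau_{\min}^d},\qquad F:=\frac{f_{\max}}{f_{\min}}. \tag{1.1}
$$
The number $K$ bounds the volume of $M$, counted in spheres of radius $\tau_{\min}$. By Almgren's inequality [Alm86], the model is empty unless $K\ge1$.

Divol [Div21] studied this scale of models with the $t$-convex hull, the union of the convex hulls of the subsets of $\mathcal X_n$ of radius at most $t$. With a data-driven $t$, and for $n$ large enough depending on $\mu$, he bounded the risk by an absolute constant times
$$
\tau_{\min}\Big(\frac{K\ln n}{n}\Big)^{2/d}. \tag{1.2}
$$
This is the optimal rate as $n\to\infty$ with $d$ fixed [KZ15]. However, (1.2) says nothing when $n=e^{o(d)}$, and local methods do fail in that range. Take a sample of such a size on the unit sphere. With high probability, all pairwise distances are $\sqrt2+o(1)$, and every $t$-convex hull is at Hausdorff distance at least $1-o(1)$ from the sphere. One might conclude that nothing can be estimated before the sample becomes dense. Our main result is that the whole manifold can be recovered much earlier.

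The sphere suggests how. Let $X$ be uniform on the unit sphere of a $(d+1)$-dimensional subspace, and let $z'$ be the projection of a point $z$ on that subspace. Then $|X-z|^2$ has mean $1+|z|^2$ and variance $4|z'|^2/(d+1)$. The law of the distance to $z$ thus decides whether $z$ lies on the sphere, even if no observation is close to $z$.

We accordingly compare the distances seen from $z$ with those seen from $X_1$, which is known to lie on $M$. Let $\mu_n$ be the empirical measure. For a mass $0<m<1$ and a tolerance $L\ge1$, define
$$
\hat M_{L,m}:=\Big\{z\in\mathbb R^D:\ e^{-L}\le\frac{\mu_n(\mathcal B(z,r))+m}{\mu_n(\mathcal B(X_1,r))+m}\le e^{L}\ \text{ for all } r\ge0\Big\}. \tag{1.3}
$$

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $n\ge d\,(eKF)^C$, $m=(d/n)^{1/8}$ and $L=8\ln(eKF)$. Then*
$$
R_n(\hat M_{L,m},\mathcal Q)\le C\,\tau_{\min}\sqrt{\frac{\ln(eKF)}{\ln(n/d)}}. \tag{1.4}
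$$

For $\varepsilon\le1$, a risk of $\varepsilon\tau_{\min}$ is therefore reached with $d\,(eKF)^{C/\varepsilon^2}$ observations, for another absolute constant $C$. If $K$ and $F$ stay bounded, estimation is consistent as soon as $n/d\to\infty$. The next result shows that the form of this bound cannot be improved.

**Theorem 1.2.** *Let $D\ge d+2$, $K>1$ and $F\ge1$. For an absolute constant $c>0$:*

1. *if $n\le e^d$, then $\mathcal R_n(\mathcal Q)\ge c\,\tau_{\min}\min\{1,\sqrt{\ln K/d}\}$;*
2. *if $n\le d$, or if $n\le cK/\sqrt d$, then $\mathcal R_n(\mathcal Q)\ge c\,\tau_{\min}$.*

Suppose that $F$ is polynomial in $d$. The two theorems show that polynomially many observations give every fixed relative accuracy *if and only if $K$ is polynomial in $d$*. This range allows a rich topology. For instance, if $N$ is any fixed $k$-manifold of reach at least $1$, the uniform law on $N\times S^{d-k}$ has $K=O(d^{k/2})$.

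The theorems also identify the minimax rate that holds uniformly in the dimension. Let $K\ge2$, $F\le K$ and $n\ge K^C$, and consider models of codimension at least two. Taking $d=\lceil\ln n\rceil$ in Theorem 1.2 gives
$$
c\,\tau_{\min}\sqrt{\frac{\ln K}{\ln n}}\ \le\ \max_{2\le d\le\sqrt n}\mathcal R_n(\mathcal Q)\ \le\ C\,\tau_{\min}\sqrt{\frac{\ln K}{\ln n}}. \tag{1.5}
$$
This rate can be attained without knowing any parameter of the model.

**Theorem 1.3.** *There are an absolute constant $C$ and an estimator $\hat M$, depending on $\mathcal X_n$ only, such that for every model with $n\ge\max\{d^2,(eKF)^C\}$,*
$$
R_n(\hat M,\mathcal Q)\le C\,\tau_{\min}\sqrt{\frac{\ln(eKF)}{\ln n}}.
$$

### Related work

Minimax rates for manifold estimation in fixed dimension were obtained in [GPVW12, KZ15, AL18, AL19]. Our starting point is [Div21], which singles out the quantity $1/K$, obtains leading constants that do not depend on $d$, and constructs an adaptive estimator. Its guarantees are asymptotic.

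The sample sizes used for homology inference in [NSW08, BRS+12] and for manifold fitting in [FMN16, FILN19] contain a factor exponential in $d$ on top of the volume; see also the discussion in [KWW24]. We know of no earlier upper bound on $\mathcal R_n(\mathcal Q)$ that is informative when $n=e^{o(d)}$.

The law of the distance to a point has been used as a shape descriptor [Mém11]. It also underlies the distance to a measure [CCM11], which recovers the support when balls of small mass have small radius. In our main regime, every ball centered on $M$ that contains a second observation has radius comparable to the reach.

Krummel and Maggi [KM17] proved stability estimates for Almgren's inequality, for hypersurfaces whose volume is close to that of the sphere and with constants depending on $d$. Here the volume ratio may be as large as $e^{cd}$, the codimension is arbitrary, and $M$ need not resemble a sphere. We use Brendle's logarithmic Sobolev inequality [Bre22], the Bakry–Émery calculus [BÉ85], a monotonicity argument in the style of Allard [All72], and Lepski's method [Lep91]. The idea of turning an almost extremal volume into information on most geodesics goes back to Colding [Col96].

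## 2 Background on reach and volume in high dimension

Balls $\mathcal B(z,r)$ are closed, and $A^r$ is the closed $r$-neighborhood of a set $A$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. By scaling we take $\tau_{\min}=1$, so that $\tau(M)\ge1$ throughout. With $\bar\omega:=(2\pi e/d)^{d/2}$, Stirling's formula gives
$$
\omega_d\asymp\bar\omega,\qquad \omega_{d-1}\asymp\sqrt d\,\bar\omega .
$$

We write $\pi_y^\perp$ for the projection on the normal space at $y$, $\mathrm{II}$ for the second fundamental form, and $H:=\frac1d\operatorname{tr}\mathrm{II}$. For $x\in M$ and a unit vector $v\in T_xM$, let $\gamma_v(s):=\exp_x(sv)$. Let $J(s,v)$ be the Jacobian of the map $v\mapsto\gamma_v(s)$ defined on the unit sphere of $T_xM$.

**Lemma 2.1.** *Let $M$ be smooth.*

1. *The condition $\tau(M)\ge1$ is equivalent to $|\pi_y^\perp(x-y)|\le|x-y|^2/2$ for all $x,y\in M$. It implies $|\mathrm{II}(v,v)|\le|v|^2$, so that $|H|\le1$ and the sectional curvatures lie in $[-2,1]$.*
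2. *The injectivity radius is at least $\pi$. If $x,y\in M$ and $|x-y|<2$, their geodesic distance is at most $2\arcsin(|x-y|/2)$.*
3. *The ratio $J(s,v)/\sin^{d-1}s$ is at least $1$ and is nondecreasing on $(0,\pi)$. The singular values of the differential of $v\mapsto\gamma_v(\pi/2)$ lie in $[1,C]$.*

The first point is [Fed59, Theorem 4.18] together with the Gauss equation. For the second, see [AKC+19, Proposition A.1] and [BLW19, Theorem 1]. The third follows from the comparison theorems of Günther and Rauch [Cha06].

We assume that $M$ is smooth in Sections 2 and 3. The two results used later, Lemma 2.2 and Theorem 3.1, extend to $\mathcal C^2$ manifolds. Indeed, such a manifold is a $\mathcal C^2$ limit of smooth ones, which by Federer's criterion have reach at least $1$ after dilations tending to the identity. Lemma 2.2 passes to the limit, and the hypotheses of Theorem 3.1 hold for the approximations with $L+1$ in place of $L$, because the function $P$ below is continuous.

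For $z\in\mathbb R^D$ and $y\in M$, let $g_z(y):=|y-z|^2/2$. Split $\xi=y-z$ into its tangent and normal parts at $y$. Then
$$
\nabla g_z=\xi^\top,\qquad \nabla^2g_z(v,v)=|v|^2+\langle\mathrm{II}(v,v),\xi^\perp\rangle,\qquad \Delta g_z=d\,(1+\langle H,\xi^\perp\rangle). \tag{2.1}
$$
The *profile* of $z$ is the function $V_z(u):=\operatorname{Vol}\{y\in M: g_z(y)\le u\}/\omega_d$, for $u\in\mathbb R$. We write $P$ for the profile of a point of the unit sphere with respect to that sphere. For $0<u<2$,
$$
P'(u)=\frac{\omega_{d-1}}{\omega_d}(2u-u^2)^{d/2-1}\le\sqrt d,\qquad (cu)^{d/2}\le P(u)\le(2u)^{d/2}. \tag{2.2}
$$
Points of $M$ have nearly the spherical profile, with no loss exponential in $d$.

**Lemma 2.2.** *For $x\in M$, we have $\frac14P\le V_x\le\frac{\operatorname{Vol}(M)}{\omega_d}P$. Moreover, $\operatorname{diam}(M)\le12\operatorname{Vol}(M)/\omega_d$.*

*Proof.* For $s<\pi$, the set $\{g_x\le1-\cos s\}$ lies in the geodesic ball of radius $s$. By Lemma 2.1, the volume of that ball divided by $P(1-\cos s)$ is nondecreasing on $(0,\pi)$. It is therefore at most $\operatorname{Vol}(M)$, which is the upper bound.

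On the level set $\{g_x=u\}$ with $0<u\le1$, we have $a:=|\xi^\perp|\le u$ and $|\nabla g_x|^2=2u-a^2>0$. The identity
$$
(1-a)(2u-u^2)-(1-u)(2u-a^2)=(u-a)^2+au(u-a)\ge0
$$
and (2.1) give $\Delta g_x\ge d\frac{1-u}{2u-u^2}|\nabla g_x|^2$. Let
$$
\Phi(u):=\int_{\{g_x\le u\}}\Delta g_x=\int_{\{g_x=u\}}|\nabla g_x|.
$$
By the coarea formula, $\Phi'\ge d\frac{1-u}{2u-u^2}\Phi$. Hence $\Phi(u)/(2u-u^2)^{d/2}$ is nondecreasing, and its limit at $0$ is $\omega_{d-1}$. It follows that
$$
\omega_dV_x'(u)=\int_{\{g_x=u\}}|\nabla g_x|^{-1}\ge\frac{\Phi(u)}{2u}\ge\frac{\omega_d}2P'(u).
$$
Thus $V_x\ge P/2$ on $[0,1]$, and $V_x\ge1/4$ beyond.

Finally, since $M$ is connected, there are at least $\operatorname{diam}(M)/3$ disjoint balls of radius $\sqrt2$ centered on $M$. Each carries a volume at least $\omega_d/4$. ∎

We will study profiles through Gaussian weights. For $\lambda>0$, let $\nu_\lambda$ be the probability measure on $M$ with density proportional to $e^{-d\lambda g_z}$, and write $E_\lambda$ for its expectation. Set
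$$
\Lambda_z(\lambda):=\frac1d\ln\Big(\frac1{\bar\omega}\int_Me^{-d\lambda g_z}\Big),\qquad G:=E_\lambda g_z,\qquad T:=E_\lambda|\xi^\top|^2,\qquad S:=\Lambda_z+\lambda G .
$$
Then $\Lambda_z'=-G$, $\Lambda_z''=d\operatorname{Var}_\lambda(g_z)$ and $T\le2G$. If $\operatorname{Ent}=-\int f\ln f$ denotes the entropy of a law with density $f$ on $M$, we have $dS=\operatorname{Ent}(\nu_\lambda)-\ln\bar\omega$.

**Lemma 2.3.** *For all $z$ and $\lambda$, we have $e^{-2S}\le E_\lambda|H|^2+\lambda^2T$.*

*Proof.* Theorem 1 in [Bre22] states that a positive smooth probability density $f$ on a closed submanifold of any codimension satisfies
$$
\int f\ln f+d+\frac d2\ln(4\pi)\le I:=\int\frac{|\nabla f|^2}f+d^2\int f|H|^2.
$$
Applying it after a dilation of ratio $\sqrt{2I/d}$ gives $-\int f\ln f\ge\frac d2\ln(2\pi ed/I)$. For $\nu_\lambda$, we have $I=d^2(\lambda^2T+E_\lambda|H|^2)$. ∎

The spherical counterpart of $\Lambda_z$ is
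$$
\Lambda_0(\lambda):=\max_{0<s<\pi}\chi_\lambda(s),\qquad \chi_\lambda(s):=\ln\sin s-\lambda(1-\cos s).
$$
The maximum is attained at the angle $s_\lambda<\pi/2$ with $\lambda\sin^2s_\lambda=\cos s_\lambda$, so that $s_\lambda^2\asymp1/(1+\lambda)$. Put $G_0=1-\cos s_\lambda$, $T_0=\sin^2s_\lambda$ and $S_0=\ln\sin s_\lambda=\Lambda_0+\lambda G_0$. Direct computations give $\Lambda_0'=-G_0$ and
$$
\lambda T_0=1-G_0,\qquad T_0+G_0^2=2G_0,\qquad e^{-2S_0}=1+\lambda^2T_0,\qquad \Lambda_0''=\frac{T_0}{1+2\lambda^2T_0}. \tag{2.3}
$$
We define the *defect* $\Gamma_z:=\Lambda_z-\Lambda_0$ and the interval $I_\lambda:=[(1-d^{-1/2})s_\lambda,s_\lambda]$.

**Lemma 2.4.** *Let $d\ge4$ and $\lambda>0$. Then $\chi_\lambda\ge\Lambda_0(\lambda)-C/d$ on $I_\lambda$. For $x\in M$,*
$$
-C\le d\,\Gamma_x(\lambda)\le C+\ln(\operatorname{Vol}(M)/\omega_d).
$$

*Proof.* The first claim holds because $\chi_\lambda'(s_\lambda)=0$ and $|\chi_\lambda''|\le C/s_\lambda^2$ on $I_\lambda$.

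For the second, $\int_Me^{-d\lambda g_x}$ is an integral of $V_x$ against a positive weight. By Lemma 2.2, it is enough to show that the corresponding integral on the sphere satisfies
$$
\omega_{d-1}\int_0^\pi e^{d\chi_\lambda(s)}\frac{\mathrm ds}{\sin s}\asymp\bar\omega\, e^{d\Lambda_0(\lambda)}.
$$
Restricting to $I_\lambda$ gives the lower bound. For the upper bound, the range $s\le\pi/2$ carries at least half of the integral. There we substitute $1-\cos s=G_0r$. We have $\mathrm ds/\sin s\le\mathrm dr/r$, and the concavity of $u\mapsto\ln(2-u)$ gives $\chi_\lambda-\Lambda_0\le\frac12(\ln r-r+1)$. It remains to note that $\int_0^\infty(re^{1-r})^{d/2}\,\mathrm dr/r\le C/\sqrt d$, by Stirling's formula. ∎

## 3 Recognizing the points of a manifold from their profiles

This section is deterministic. Fix $m=e^{-\ell}\in(0,1)$. For nonnegative functions $A,B$ on $\mathbb R$, we write
$$
A\approx_LB\qquad\text{if}\qquad e^{-L}\le\frac{A+m}{B+m}\le e^L\ \text{ everywhere}.
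$$
The following converse of Lemma 2.2 is the core of the paper.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following holds. Let $L\ge1$ and $\ell\ge C_0L$. Assume that $\tau(M)\ge1$ and $\operatorname{Vol}(M)\le e^L\omega_d$. If $z\in\mathbb R^D$ satisfies $V_z\approx_LP$, then*
$$
d(z,M)\le Ce^{-\ell/(64d)}\sqrt{L/\ell}.
$$

We keep these hypotheses for the whole section and write $\beta:=d(z,M)$. Define $u_*$ by $P(u_*)=2e^Lm$, a number smaller than $e^{-\ell/2}$. Then
$$
\tfrac12e^{-L}P(u)\le V_z(u)\le2e^LP(u)\qquad\text{for }u\ge u_*. \tag{3.1}
$$
In particular $V_z(u_*)>0$, and (2.2) gives $\beta\le\sqrt{2u_*}\le Ce^{-\ell/(2d)}$. Since $e^{-\ell/(4d)}\le C\sqrt{d/\ell}$, this proves the theorem when $d<C_0L$.

When $\ell$ is much smaller than $d$, this argument is useless, as $\sqrt{2u_*}$ is then close to $\sqrt2$. From now on we assume $d\ge C_0L$, and we define $\rho,\lambda_*,\theta,\delta$ by
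$$
\rho=\frac Ld,\qquad \ln(1+\lambda_*^2)=\frac{\ell}{8d},\qquad \theta=\min\{\lambda_*,1\},\qquad \delta=\frac{\rho}{\theta^2}\le\frac{8L}{\min\{\ell,d\}}. \tag{3.2}
$$
We have $1/d\le\rho\le\delta\le8/C_0$. The constants below do not depend on $C_0$, which is chosen last, so $\delta$ may be assumed as small as needed.

The hypothesis will give $\Gamma_z(\lambda)\approx0$ for $\lambda$ of order $\theta$, whereas the distance $\beta$ is visible only for large $\lambda$. A differential inequality will connect the two ranges. We begin with a consequence of the volume bound.

### Most geodesics are almost circles

**Lemma 3.2.** *Let $x\in M$ and let $v$ be uniform on the unit sphere of $T_xM$. There is a vector $h\in\mathbb R^D$ such that, for $0\le s\le\pi/2$,*
$$
\mathbb E\,g_x(\gamma_v(s))\le1-\cos s+C\rho s^2,\qquad |\mathbb E\,\gamma_v(s)-x-(1-\cos s)h|\le Cs\sqrt\rho .
$$

*Proof.* Integrating $J$ over $\pi/2\le s<\pi$ and using Lemma 2.1 gives $\mathbb EJ(\pi/2,v)\le2e^L$. By Jensen's inequality, $\mathbb E\ln J(\pi/2,v)\le2L$. The singular values $j_1,\dots,j_{d-1}$ of the differential of $v\mapsto\gamma_v(\pi/2)$ lie in $[1,C]$, so that $j_i\le1+C\ln j_i$. We apply the divergence theorem on the unit sphere of $T_xM$ to the projection of $\gamma_v(\pi/2)-x$ on $T_xM$, and obtain
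$$
\mathbb E\langle\gamma_v(\pi/2)-x,v\rangle\le\frac1{d-1}\mathbb E\sum_ij_i\le1+C\rho. \tag{3.3}
$$

Let $\phi(s)$ be the angle between $\gamma_v'(s)$ and $v$. As $|\gamma_v''|\le1$, the function $\epsilon(s):=s-\phi(s)$ is nonnegative and nondecreasing. Inequality (3.3) reads
$$
\mathbb E\int_0^{\pi/2}(\cos\phi(s)-\cos s)\,\mathrm ds\le C\rho.
$$
By concavity of the cosine, the integrand is at least $\epsilon(s)(1-\cos s)/s$. Hence $\mathbb E\int_1^{\pi/2}\epsilon\le C\rho$. Setting $\bar\epsilon(s):=\epsilon(\max\{s,1\})$ and using monotonicity, we find
$$
\mathbb E\int_0^s\bar\epsilon\le C\rho s\qquad\text{for } s\le\pi/2. \tag{3.4}
$$

For $a\le b$, the angle between $\gamma_v'(a)$ and $\gamma_v'(b)$ lies between $\phi(b)-\phi(a)$ and $b-a$. Therefore
$$
|\langle\gamma_v'(a),\gamma_v'(b)\rangle-\cos(b-a)|\le\epsilon(b). \tag{3.5}
$$
Integrating (3.5) over $[0,s]^2$ and using (3.4) proves the first claim.

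Next, consider the vector
$$
\sin(1)\,\gamma_v'(a)-\sin(1-a)\,v-\sin(a)\,\gamma_v'(1),
$$
which vanishes when $\gamma_v$ is a unit circle. Expanding its squared norm and using (3.5), we bound that squared norm by $C\bar\epsilon(a)$. Let $h:=\mathbb E\gamma_v'(1)/\sin(1)$. Since $\mathbb Ev=0$, we get $|\mathbb E\gamma_v'(a)-\sin(a)h|^2\le C\,\mathbb E\bar\epsilon(a)$. The second claim follows by integrating over $[0,s]$, with the Cauchy–Schwarz inequality and (3.4). ∎

Let $\sigma_\lambda$ be the law of $\gamma_v(s)$, where $s$ is uniform on $I_\lambda$ and independent of $v$.

**Corollary 3.3.** *For every $\lambda>0$, there is a number $k_\lambda\asymp1/(1+\lambda)$ such that*
$$
\frac1d\big(\operatorname{Ent}(\sigma_\lambda)-\ln\bar\omega\big)-\lambda\int g_x\,\mathrm d\sigma_\lambda\ge\Lambda_0(\lambda)-C\rho, \tag{3.6}
$$
$$
\Big|\int(y-x)\,\mathrm d\sigma_\lambda(y)-k_\lambda h\Big|\le C\sqrt{\frac{\rho}{1+\lambda}}. \tag{3.7}
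$$

*Proof.* The density of $\sigma_\lambda$ is $1/(|I_\lambda|\omega_{d-1}J)$. We have $J\ge\sin^{d-1}s$ and $|I_\lambda|\ge d^{-1/2}\sin s$, so that $\operatorname{Ent}(\sigma_\lambda)\ge\ln\bar\omega-C+d\,\mathbb E\ln\sin s$. By Lemma 3.2, the left-hand side of (3.6) is at least $\mathbb E\chi_\lambda(s)-C/d-C\rho\lambda s_\lambda^2$. Lemma 2.4 then gives (3.6). Inequality (3.7) follows from Lemma 3.2 with $k_\lambda=\mathbb E(1-\cos s)$. ∎

### From profiles to Gaussian weights

The hypothesis says almost nothing about $V_z$ below $u_*$. Brendle's inequality shows that this range does not matter as long as $\lambda\le\lambda_*$.

**Lemma 3.4.** *We have $|\Gamma_z(\lambda)|\le C\rho$ for $\theta/2\le\lambda\le\lambda_*$.*

*Proof.* We first show that
$$
\Gamma_z(\lambda)\ge-C\rho\quad\Longrightarrow\quad\nu_\lambda(g_z\le u_*)\le1/2. \tag{3.8}
$$
Under this assumption, the convexity of $\Lambda_z$ and the bound $\Lambda_0(\lambda)\ge-\lambda$ give
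$$
\lambda G\le\Lambda_z(0)-\Lambda_z(\lambda)\le C\rho+\lambda.
$$
As $\rho/\lambda\le2\delta$, we have $G\le2$ and $T\le4$. Lemma 2.3 yields
$$
dS\ge-\frac d2\ln(1+4\lambda^2)\ge-2d\ln(1+\lambda_*^2)=-\frac\ell4.
$$
On the other hand, the set $A=\{g_z\le u_*\}$ has volume at most $4e^{2L-\ell}\omega_d$ by (3.1), and
$$
\operatorname{Ent}(\nu_\lambda)\le\ln2+\nu_\lambda(A)\ln\operatorname{Vol}(A)+(1-\nu_\lambda(A))\ln\operatorname{Vol}(M).
$$
Thus $dS\le CL-\ell\,\nu_\lambda(A)$. We obtain $\nu_\lambda(A)\le1/4+CL/\ell$, which proves (3.8).

Now let
$$
Z:=\int_Me^{-d\lambda g_z},\qquad Z^*:=\int_Me^{-d\lambda\max\{g_z,u_*\}}=\omega_d\int_{u_*}^\infty d\lambda\, e^{-d\lambda u}\,V_z(u)\,\mathrm du .
$$
We always have $Z^*\le Z$, and $Z\le2Z^*$ when the conclusion of (3.8) holds. Let $Z_\circ$ and $Z_\circ^*$ be the same integrals for a point of the unit sphere. By (3.1), the ratio $Z^*/Z_\circ^*$ lies between $e^{-L}/2$ and $2e^L$.

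By Lemma 2.4, $Z_\circ\asymp\bar\omega e^{d\Lambda_0}$, so (3.8) applies to the sphere. Hence $Z\ge Z^*\ge e^{-L}Z_\circ/4$, which is the lower bound on $\Gamma_z$. We may now apply (3.8) to $M$. This gives $Z\le2Z^*\le4e^LZ_\circ$, which is the upper bound. ∎

### Narrow weights detect the distance to the manifold

**Lemma 3.5.** *There is an absolute constant $\bar\lambda\ge1$ such that, if $\lambda\ge\bar\lambda$ and $\Gamma_z(\lambda)\ge-1$, then*
$$
\Gamma_z(\lambda)\le C\delta-\lambda\beta^2/4.
$$

*Proof.* Let $x$ be a point of $M$ closest to $z$, and write $z=x+\beta\mathbf e$ with $\mathbf e$ a unit normal vector at $x$. With $\psi(y):=\langle y-x,\mathbf e\rangle$, we have
$$
g_z=g_x-\beta\psi+\beta^2/2. \tag{3.9}
$$
Let $h$ and $\sigma_\lambda$ be associated with $x$ as above.

*A bound on $\langle h,\mathbf e\rangle$.* The Gibbs variational principle gives $\ln\int e^{-d\theta g_z}\ge\operatorname{Ent}(\sigma_\theta)-d\theta\int g_z\,\mathrm d\sigma_\theta$. Together with Lemma 3.4, Corollary 3.3 and (3.9), this yields
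$$
C\rho\ge\Gamma_z(\theta)\ge-C\rho+\theta\big(k_\theta\,\beta\langle h,\mathbf e\rangle-C\beta\sqrt\rho-\beta^2/2\big).
$$
Since $k_\theta\ge c$ and $\rho/\theta\le\delta$, we obtain
$$
\beta\langle h,\mathbf e\rangle\le C(\delta+\beta^2). \tag{3.10}
$$

*Localization.* Let $U$ be the geodesic ball of radius $1/4$ centered at $x$. For $y\notin U$, Lemma 2.1 gives $|y-z|\ge|y-x|/2\ge\sin(1/8)$, so that $g_z(y)\ge1/200$. Therefore
$$
\int_{M\setminus U}e^{-d\lambda g_z}\le\bar\omega\, e^{d(C-\lambda/200)}.
$$
By assumption, $\Lambda_z(\lambda)\ge\Lambda_0(\lambda)-1\ge-\frac12\ln(1+\lambda)-C$. If $\bar\lambda$ is large enough, $U$ thus carries at least half of $\int_Me^{-d\lambda g_z}$. It also contains the support of $\sigma_\lambda$.

*Concentration on $U$.* Let $\nu$ be the probability measure on $U$ with density proportional to $e^{-d\lambda g_x}$. The ball $U$ is convex. By Lemma 2.1 and (2.1), we have on $U$
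$$
\operatorname{Ric}+d\lambda\nabla^2g_x\ge-2d+\tfrac{31}{32}d\lambda\ge d\lambda/2.
$$
Also, $\nabla\psi(x)=0$ and $\|\nabla^2\psi\|_{\mathrm{op}}\le1$, so that $|\nabla\psi|\le1/4$ on $U$.

We use the Bakry–Émery theorem for manifolds with convex boundary [Wan14, Chapter 3], followed by Herbst's argument. It states that a lower bound $R>0$ on the weighted Ricci curvature makes every $1$-Lipschitz function subgaussian with variance factor $1/R$. Writing $\bar\psi=\int\psi\,\mathrm d\nu$, we get
$$
\ln\int e^{t(\psi-\bar\psi)}\,\mathrm d\nu\le\frac{t^2}{16d\lambda}\qquad\text{for all }t\in\mathbb R. \tag{3.11}
$$
By (3.6) and Lemma 2.4, the relative entropy of $\sigma_\lambda$ with respect to $\nu$ is at most $d(\Gamma_x(\lambda)+C\rho)\le Cd\rho$. The variational formula for relative entropy and (3.11) give $|\bar\psi-\int\psi\,\mathrm d\sigma_\lambda|\le C\sqrt{\rho/\lambda}$. Using (3.7) and then (3.10), we find
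$$
\lambda\beta\bar\psi\le\lambda k_\lambda\,\beta\langle h,\mathbf e\rangle+C\beta\sqrt{\lambda\rho}\le C(\delta+\beta^2)+\frac{\lambda\beta^2}{16}.
$$

*Conclusion.* By the localization step, (3.9), and (3.11) with $t=d\lambda\beta$,
$$
\Gamma_z(\lambda)\le\frac{\ln2}d+\Gamma_x(\lambda)-\frac{\lambda\beta^2}2+\lambda\beta\bar\psi+\frac{\lambda\beta^2}{16}\le C\delta+C\beta^2-\frac38\lambda\beta^2 .
$$
The constant $C$ does not depend on $\bar\lambda$, and we take $\bar\lambda\ge8C$. ∎

### Extrapolation from wide weights to narrow weights

We fix $\bar\lambda$ as in Lemma 3.5. If $\ell\ll d$, then $\lambda_*$ is close to $0$, and Lemma 3.4 does not reach $\bar\lambda$. The next lemma says that the defect cannot bend downwards faster than it has already departed from zero. Note that $S-S_0=\Gamma_z-\lambda\Gamma_z'$ and $G-G_0=-\Gamma_z'$. Define
$$
\alpha(\lambda):=\frac{(S-S_0)_+}{\lambda^2},\qquad \eta(\lambda):=\alpha(\lambda)+(G-G_0)_++\frac1d.
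$$

**Lemma 3.6.** *If $0<\lambda\le\bar\lambda$ and $\eta(\lambda)\le1$, then*
$$
\Gamma_z''(\lambda)\ge-2\alpha-C\Big(\lambda^2\eta+\frac1d\Big).
$$

The proof, given in Appendix A, combines Lemma 2.3 with Bochner's formula. The exact coefficient $2$ is essential, because it cancels a singular term in the next proof.

**Lemma 3.7.** *We have $\Gamma_z(\bar\lambda)\ge-C\delta$.*

*Proof.* By Lemma 3.4 and the mean value theorem, there is $\lambda_1\in[\theta/2,\theta]$ with $|\Gamma_z(\lambda_1)|\le C\rho$ and $|\Gamma_z'(\lambda_1)|\le C\rho/\theta$. Hence $\eta(\lambda_1)\le C\delta$.

The function $\eta$ is locally Lipschitz. Consider a point of $[\lambda_1,\bar\lambda]$ where $\eta\le1$. If $\alpha>0$ there, Lemma 3.6 gives
$$
\alpha'=-\frac{\Gamma_z''+2\alpha}\lambda\le C\Big(\eta+\frac1{d\lambda}\Big).
$$
It also gives $(G-G_0)'=-\Gamma_z''\le C\eta$. Thus $\eta'\le C\eta+C/(d\lambda)$ almost everywhere on $\{\eta\le1\}$. The integral of $1/(d\lambda)$ over $[\lambda_1,\bar\lambda]$ is at most $C/(d\theta)\le C\delta$.

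By Grönwall's lemma, $\eta\le C\delta$ as long as $\eta$ stays below $1$. Since $\delta$ is small, this bound holds on all of $[\lambda_1,\bar\lambda]$. We conclude by integrating the inequality $\Gamma_z'\ge-\eta$. ∎

*Proof of Theorem 3.1.* Let $\lambda=\max\{\lambda_*,\bar\lambda\}$. By Lemma 3.4 or Lemma 3.7, we have $\Gamma_z(\lambda)\ge-C\delta\ge-1$. Lemma 3.5 gives $\beta^2\le C\delta/\lambda$. By (3.2), $\lambda\ge ce^{\ell/(16d)}$, and therefore
$$
\beta\le Ce^{-\ell/(32d)}\sqrt{\frac L{\min\{\ell,d\}}}\le Ce^{-\ell/(64d)}\sqrt{\frac L\ell}.\qquad∎
$$

## 4 Approximation of manifolds with empirical profiles

Let $\mu\in\mathcal Q$ and write $L_*:=\ln(eKF)$. As $\tau_{\min}=1$, we have $f_{\min}=1/(K\omega_d)$ and $\operatorname{Vol}(M)\le K\omega_d$. Lemma 2.2 gives $\operatorname{diam}(M)\le R:=12K$. Set
$$
N_z(u):=\mu(g_z\le u),\qquad \hat N_z(u):=\mu_n(g_z\le u),
$$
so that $\hat M_{L,m}=\{z:\hat N_z\approx_L\hat N_{X_1}\}$.

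This set contains $X_1$ and increases with $L$. It is defined by finitely many non-strict inequalities between ordered distances. It is therefore closed and depends semialgebraically on the sample, which settles measurability. If $L<\ell$, taking $r=R$ in (1.3) shows that each of its points is within distance $R$ of an observation. In that case we always have
$$
d_H(\hat M_{L,m},M)\le R. \tag{4.1}
$$

The Vapnik–Chervonenkis dimension of balls grows with $D$. We avoid it by allowing a small change of radius.

**Lemma 4.1.** *Assume that $\ell\ge CL_*$ and $n\ge d\,m^{-8}$. With probability at least $1-e^{-nm^2/2}$, the following holds for all $z\in M^R$ and all $L\ge0$. If one of the functions $N_z,\hat N_z$ is $\approx_LP$, then the other is $\approx_{L+2}P$.*

*Proof.* Assume that $0\in M$. Let $b=m/\sqrt d$ and $\varphi(t)=\min\{1,(1-t/b)_+\}$. Consider the functions $\varphi(g_z-u)$ with $|z|\le2R$ and $|u|\le5R^2$. For the other values of $u$, these functions are constant on $M$. We have
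$$
g_z(y)-u=\tfrac12|y|^2-\langle y,z\rangle+\tfrac12|z|^2-u,
$$
so the Rademacher complexity of the functions $g_z-u$ is at most $CR^2/\sqrt n$, by the Cauchy–Schwarz inequality. Symmetrization and contraction [BLM13, Chapter 11] give
$$
\mathbb E\sup_{z,u}\Big|\int\varphi(g_z-u)\,\mathrm d(\mu_n-\mu)\Big|\le\frac{CR^2}{b\sqrt n}\le CK^2m^3\le\frac m2.
$$
By the bounded differences inequality, the supremum is at most $m$ with the stated probability.

On that event, if $(A,B)$ is $(N_z,\hat N_z)$ or $(\hat N_z,N_z)$, then for all $u$,
$$
A(u-b)-m\le B(u)\le A(u+b)+m.
$$
By (2.2), $|P(u\pm b)-P(u)|\le m$. Thus $A\approx_LP$ implies $\frac14e^{-L}(P+m)\le B+m\le4e^L(P+m)$. ∎

**Proposition 4.2.** *There are absolute constants $A_0,A_1>1$ such that the following holds. Assume that $\ell\ge8A_0L_*$ and $n\ge d\,m^{-8}$. With probability at least $1-e^{-nm^2/2}$, we have $\hat N_x\approx_{4L_*}P$ for every $x\in M$, and for every $L\in[8L_*,\ell/A_0]$,*
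$$
M\subseteq\hat M_{L,m}\subseteq M^{\varepsilon(L)},\qquad\text{where}\quad\varepsilon(L):=A_1e^{-\ell/(64d)}\sqrt{L/\ell}. \tag{4.2}
$$

*Proof.* We work on the event of Lemma 4.1. For $x\in M$, Lemma 2.2 gives $P/(4K)\le N_x\le FP$. Hence $N_x\approx_{2L_*}P$ and $\hat N_x\approx_{4L_*}P$. This applies in particular to $X_1$, so that $\hat N_x\approx_{8L_*}\hat N_{X_1}$. The first inclusion follows.

Let $z\in\hat M_{L,m}$. Then $z\in M^R$ and $\hat N_z\approx_{L+4L_*}P$, so that $N_z\approx_{L+6L_*}P$. The density bounds give $(K/F)N_z\le V_z\le KN_z$, and therefore $V_z\approx_{2L}P$. If $A_0\ge2C_0$, Theorem 3.1 applies with $2L$ in place of $L$ and gives the second inclusion. ∎

*Proof of Theorem 1.1.* We apply Proposition 4.2 with $\ell=\frac18\ln(n/d)$ and $L=8L_*$. By (4.1), the exceptional event contributes at most
$$
12Ke^{-nm^2/2}\le12\exp\big(\ell-e^{6\ell}/2\big)\le C/\sqrt\ell \tag{4.3}
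$$
to the risk. The risk is thus at most $C\sqrt{L_*/\ell}$. ∎

**Remark 4.3.** By [CCL09, Theorem 4.6], if a compact set is at Hausdorff distance less than $\tau_{\min}/17$ from $M$, then its open $\tau_{\min}/2$-neighborhood is homotopy equivalent to $M$. Proposition 4.2 therefore recovers the homotopy type of $M$ from $n\ge d\,(eKF)^C$ observations, with probability at least $1-\exp(-n^{3/4}/2)$.

## 5 Selection procedure and adaptive estimation

The tuning in Theorem 1.1 uses $d$, $K$ and $F$. We remove the dependence on $d$ by fixing $m=n^{-1/16}$, which satisfies $n\ge d\,m^{-8}$ for all $d\le\sqrt n$. Thus $\ell=\frac1{16}\ln n$, and we write $\hat M_L$ for $\hat M_{L,m}$.

To select $L$, we need an observable substitute for $\varepsilon(L)$, which involves $d$ and the unknown unit of length. A single nearest-neighbor distance provides one. Let
$$
\hat r:=\min\{r\ge0:\ \mu_n(\mathcal B(X_1,r))\ge e^{-\ell/128}\},\qquad \hat\varepsilon(L):=A_1\hat r\sqrt{L/\ell}.
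$$

**Definition 5.1.** Let $\hat L$ be the smallest integer $L\in[1,\ell/A_0]$ such that
$$
\hat M_{L'}\subseteq(\hat M_L)^{\hat\varepsilon(L')}\qquad\text{for all integers } L'\in[L,\ell/A_0].
$$
We set $\hat M:=\hat M_{\hat L}$. If $\ell<A_0$, we set $\hat M:=\mathcal X_n$.

This is Lepski's rule [Lep91] for a nested family of sets. It uses only the sample and the absolute constants $A_0,A_1$. It commutes with dilations, so we may still assume $\tau_{\min}=1$.

*Proof of Theorem 1.3.* The hypothesis gives $\ell\ge CL_*$ with $C$ as large as we wish. We work on the event of Proposition 4.2. Since $\hat N_{X_1}\approx_{4L_*}P$ and $P$ is continuous, the definition of $\hat r$ gives
$$
e^{-\ell/64}\le P(\hat r^2/2)\le1/2.
$$
By (2.2), $e^{-\ell/(64d)}\le\hat r\le\sqrt2$. Hence $\varepsilon(L)\le\hat\varepsilon(L)\le C\sqrt{L/\ell}$ for all $L$.

Let $L_0=\lceil8L_*\rceil$. For $L_0\le L'\le\ell/A_0$, the inclusions (4.2) give
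$$
\hat M_{L'}\subseteq M^{\varepsilon(L')}\subseteq(\hat M_{L_0})^{\hat\varepsilon(L')}.
$$
Therefore $\hat L\le L_0$. By monotonicity and by the definition of $\hat L$,
$$
\hat M\subseteq\hat M_{L_0}\subseteq M^{\varepsilon(L_0)}\qquad\text{and}\qquad M\subseteq\hat M_{L_0}\subseteq\hat M^{\hat\varepsilon(L_0)}.
$$
Thus $d_H(\hat M,M)\le\hat\varepsilon(L_0)\le C\sqrt{L_*/\ln n}$. The exceptional event is handled by (4.1) and (4.3). ∎

## 6 Discussion and further works

At a fixed relative accuracy, an exponential cost in the standard model can only come from the volume $K$ or the density ratio $F$. The gain over local methods occurs when $\ln K$ is small compared with $d$. This is a real restriction, since by Lemma 3.2 most geodesics are then almost as curved as the reach allows. Theorem 1.2 shows that no estimator succeeds with subexponentially many observations outside this range.

The rate (1.5) is sharp for the worst dimension, which is of order $\ln n$. We have not determined the risk in each dimension. For $d\gg\ln n$, our bounds leave a gap between $\sqrt{\ln K/d}$ and $\sqrt{\ln K/\ln n}$. For fixed $d$, the bound (4.2) is polynomial in $n$, with a worse exponent than the $t$-convex hull. The lower bound in (1.5) uses two normal directions, and hypersurfaces may be easier to estimate.

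The upper bound on the density is not needed for (1.2) when $f_{\min}$ is known [Div21]. We do not know whether it is needed in Theorem 1.1, and we have not treated noisy observations. Finally, membership in $\hat M_{L,m}$ can be tested in $O(n(D+\ln n))$ operations, but we have no efficient algorithm for the selection of $\hat L$.

## A Proof of Lemma 3.6

We drop the index $z$ and write $E$ for $E_\lambda$. We may assume that $\Lambda''\le\Lambda_0''$, since otherwise there is nothing to prove. Then $\operatorname{Var}(g)\le1/d$ by (2.3), and $G\le2$ because $\eta\le1$. On $\{g>4\}$ we have $g\le2(g-G)$. Therefore
$$
E\big[(1+g^2)\mathbf 1\{g>4\}\big]\le C/d. \tag{A.1}
$$

*A lower bound on the variance.* The operator $\mathcal L=\Delta-d\lambda\langle\nabla g,\nabla\,\cdot\,\rangle$ is symmetric in $L^2(\nu_\lambda)$. Put
$$
a:=-\langle H,\xi^\perp\rangle,\qquad w:=\frac1d\mathcal Lg=1-a-\lambda|\xi^\top|^2,\qquad W:=d\,Ew^2.
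$$
Integration by parts gives $Ew=0$ and $E[gw]=-T/d$. By the Cauchy–Schwarz inequality,
$$
T^2\le\Lambda''\,W. \tag{A.2}
$$
The integrated Bochner formula [BÉ85] reads
$$
d\,W=E\Big[\|\nabla^2g\|_{\mathrm{HS}}^2+(\operatorname{Ric}+d\lambda\nabla^2g)(\xi^\top,\xi^\top)\Big].
$$
Let $(e_i)$ be an orthonormal basis that diagonalizes $\nabla^2g$. The vectors $\mathrm{II}(e_i,e_i)$ have mean $H$ and norm at most $1$. By (2.1),
$$
\frac1d\|\nabla^2g\|_{\mathrm{HS}}^2=(1-a)^2+\frac1d\sum_i\langle\mathrm{II}(e_i,e_i)-H,\xi^\perp\rangle^2\le(1-a)^2+|\xi^\perp|^2(1-|H|^2).
$$
The Gauss equation gives $\operatorname{Ric}(v,v)\le d\langle H,\mathrm{II}(v,v)\rangle$. Using (2.1) again, we obtain
$$
W\le E(1-a)^2+E\big[|\xi^\perp|^2(1-|H|^2)\big]+E\big[|\xi^\top|^2(\lambda+|H+\lambda\xi^\perp|)\big]. \tag{A.3}
$$
The integrands are at most $C(1+g^2)$. In particular $W\le C$, that is, $Ew^2\le C/d$.

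*Closeness to the spherical values.* Let $\zeta:=1-E|H|^2\ge0$. Lemma 2.3 and (2.3) give
$$
1-\zeta+\lambda^2T\ge e^{-2S}\ge(1+\lambda^2T_0)(1-2\lambda^2\alpha),
$$
which we rewrite as
$$
T-T_0\ge\frac\zeta{\lambda^2}-2(1+\lambda^2T_0)\alpha. \tag{A.4}
$$
Define
$$
p:=|\xi^\top|^2-T_0,\qquad b:=G_0-a,\qquad Q:=|\xi^\perp|^2-2G_0a+G_0^2,\qquad q:=1-\lambda G_0.
$$
Since $|a|\le|\xi^\perp|$, we have $0\le Q\le C(1+g)$. Since $\lambda\le\bar\lambda$, we have $2q-1=\frac{1-\cos s_\lambda}{1+\cos s_\lambda}\ge c$. The relations (2.3) and $|\xi^\top|^2+|\xi^\perp|^2=2g$ give the pointwise identities
$$
b=\lambda p+w,\qquad Q+(2q-1)p=2(g-G_0)+2G_0w. \tag{A.5}
$$
Taking expectations in the second one, we get
$$
EQ+(2q-1)(T-T_0)=2(G-G_0)\le2\eta.
$$
Together with (A.4), this shows that
$$
EQ+|T-T_0|+|G-G_0|+\zeta/\lambda^2\le C\eta. \tag{A.6}
$$
By (A.1), both $EQ^2$ and $E[|\xi^\top|^2Q]$ are at most $C(EQ+1/d)\le C\eta$. The second identity in (A.5) then gives $Ep^2\le C\eta$. Set $r:=\lambda^2\eta+1/d$. The first identity gives
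$$
\lambda^2Ep^2+Eb^2+\lambda|Eb|\le Cr. \tag{A.7}
$$

*The three terms of (A.3).* As $1-a=\lambda T_0+b$, inequalities (A.6) and (A.7) give
$$
E(1-a)^2\le\lambda^2T_0^2+Cr\le\lambda^2T_0T+Cr.
$$
By (A.1) and (A.6), the second term is at most $8\zeta+C/d\le Cr$.

For the third term, we have
$$
|H+\lambda\xi^\perp|^2\le1-2\lambda a+\lambda^2|\xi^\perp|^2=q^2+2q\lambda b+\lambda^2Q.
$$
We use $\sqrt t\le q+(t-q^2)/(2q)$ and $q\ge1/2$ to obtain $|H+\lambda\xi^\perp|\le q+\lambda b+\lambda^2Q$. The third term is therefore at most
$$
(\lambda+q)T+\lambda T_0\,Eb+E[\lambda p\,b]+\lambda^2E[|\xi^\top|^2Q]\le(1+\lambda^2T_0)T+Cr,
$$
where we used (A.7) and the identity $\lambda+q=1+\lambda^2T_0$.

Adding the three bounds gives $W\le(1+2\lambda^2T_0)T+Cr$. By (A.2), (A.4) and (2.3),
$$
\Lambda''\ge\frac{T}{1+2\lambda^2T_0}-Cr\ge\Lambda_0''-2\alpha-Cr.\qquad∎
$$

## B Lower bounds on the minimax risk

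We prove Theorem 1.2 with $\tau_{\min}=1$. All the laws below are uniform on manifolds of volume $K\omega_d$. Their density equals $f_{\min}$, so they are admissible for every $F\ge1$. We use Le Cam's lemma in the following form: if two laws of $\mathcal Q$ are at total variation distance at most $p$, and their supports are at Hausdorff distance at least $\varepsilon$, then $\mathcal R_n(\mathcal Q)\ge\frac\varepsilon2(1-p)^n$.

*The case $n\le e^d$.* As in [KZ15, Div21], we add a bump to a base manifold. We take the bump orthogonal to the span of a sphere, so that it affects the reach only at second order.

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0.99]$ and satisfies $\phi(1)=1$. Let $M_\pm\subseteq\mathbb R^{d+2}$ be the image of the unit sphere $S^d$ under
$$
\Phi_\pm(y)=(y,\pm\varepsilon\phi(y_1)).
$$
For $y,y'\in S^d$ at distance $r$, write $y'-y=t-r^2y/2$ with $t\in T_yS^d$. By Taylor's formula,
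$$
\Phi_\pm(y')-\Phi_\pm(y)-\mathrm d_y\Phi_\pm(t)=\big(-r^2y/2,\ O(\varepsilon r^2)\big).
$$
The norm of this vector is at most $(1+C\varepsilon^2)r^2/2$, and $r\le|\Phi_\pm(y')-\Phi_\pm(y)|$. Federer's criterion gives $\tau(M_\pm)\ge(1+C\varepsilon^2)^{-1}$. The two manifolds are congruent, and the Jacobian of $\Phi_\pm$ lies in $[1,1+C\varepsilon^2]$.

Choose $\varepsilon^2=c\min\{1,\ln K/d\}$, with $c$ so small that $(1+C\varepsilon^2)^{d+1}\le K$ and $C\varepsilon^2\le1$. Dilate $M_\pm$ so that their volume is $K\omega_d$. The ratio of the dilation is at least $1+C\varepsilon^2$, so the new manifolds have reach at least $1$, and their Hausdorff distance is at least $\varepsilon$. The uniform laws differ only above the cap $\{y_1\ge0.99\}$. By (2.2), their total variation distance is at most $2P(0.01)\le e^{-d}$. Le Cam's lemma gives $\mathcal R_n(\mathcal Q)\ge c\varepsilon$.

*The case $n\le d$.* Let $\mathbf u$ be a uniform unit vector of $\mathbb R^{d+2}$, and let $M_{\mathbf u}$ be the sphere of radius $K^{1/d}$ centered at $0$ in $\mathbf u^\perp$. Draw the sample uniformly on $M_{\mathbf u}$.

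By rotation invariance, the conditional law of $\mathbf u$ given $\mathcal X_n$ is uniform on the unit sphere of $\mathcal X_n^\perp$. This space has dimension at least $2$, so two copies $\mathbf u,\mathbf u'$ of the conditional law can be coupled to be orthogonal. Then $d_H(M_{\mathbf u},M_{\mathbf u'})\ge1$. By the triangle inequality, every estimator has Bayes risk at least $1/2$.

*The case $n\le cK/\sqrt d$.* Let $B\subseteq\mathbb R^{d+1}$ be a smooth convex body made of a very thin round cylinder of length $t$ and two small rounded ends. Let $M$ be the boundary of the $1$-neighborhood of $B$. It is smooth and has reach at least $1$.

If $B$ is thin enough, $M$ consists of a cylinder of volume at most $2\omega_{d-1}$ per unit length and of two ends of total volume at most $2\omega_d$. Since $K\ge\sqrt d/c$ with $c$ small, we may choose $t\ge1$ such that $\operatorname{Vol}(M)=K\omega_d$. Translating $M$ by one unit along its axis gives a manifold at Hausdorff distance $1$ from $M$. The two manifolds share a cylinder of length $t-1$, so the total variation distance between their uniform laws is at most $C\sqrt d/K\le1/(2n)$. Le Cam's lemma gives $\mathcal R_n(\mathcal Q)\ge1/4$. ∎
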